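# The Curvature of the Utility Determines the Cost of States in Markov Decision Processes with Recursive Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive optimized certainty equivalents (OCEs) give a common framework for risk-sensitive reinforcement learning. We study how far the dependence of the regret on the number of states $S$ can be reduced in this framework, at a fixed horizon. Let $K$ be the number of episodes, and let $D$ count the state-action pairs at states that offer a choice. We give an algorithm with regret $\tilde O(\sqrt{DK}+K\omega(S/K))$, where $\omega$ is an explicit curvature modulus of the utility function. For every finite-valued utility whose OCE is neither the mean nor an entropic risk, we prove a lower bound of the same form. Its second term is present even when the process contains a single binary decision. Up to logarithms, this term is $S$ for the mean-variance model, and every order $S^{\theta}K^{1-\theta}$ with $1/2\le\theta\le1$ occurs. The same modulus governs gap-dependent regret.

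## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected total reward by a criterion that reflects the agent's attitude to risk. Xu, Gao and He (2023) proposed a general formulation in which an optimized certainty equivalent (OCE), generated by a concave utility $u$, is applied at each step of an episodic Markov decision process (MDP). For a fixed utility and horizon $H$, they proved a regret upper bound $\tilde O(S\sqrt{AK})$ and a lower bound $\Omega(\sqrt{SAK})$, where $S$, $A$ and $K$ count states, actions and episodes. They asked whether the dependence on $S$ can be improved, whether a tighter bonus can depend nonlinearly on $u$, and what problem-dependent bounds are possible.

Their lower bound charges for a state because the state might hide a good action. This leaves open what the states themselves cost. We call a state *forced* if it has only one action. Under the expected reward, forced states are free, since one can average returns without looking at the states along the way. A recursive OCE solves an optimization problem at every state, so this argument fails.

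In this paper we determine the cost of such states. Let $D$ be the number of state-action pairs, over all steps, at states that are not forced. We prove upper and lower bounds of the form

$$\sqrt{DK}+K\,\omega(S/K),$$

where the modulus $\omega$ measures how close $u$ comes to having corners or affine pieces. The mean and the entropic risks are the only OCEs for which the second term disappears at every horizon. Table 1 lists some consequences.

**Table 1.** Orders up to logarithmic factors, for fixed $u$ and sufficiently large fixed $H$, with $S,D\le K$. The last column is the term added to the sum of inverse gaps in the gap-dependent bound.

| OCE | $\omega(\eta)$ | Minimax regret | Additional gap term |
|---|---|---|---|
| Mean, entropic risk | not needed | $\sqrt{DK}$ | none |
| Mean-variance | $\eta$ | $\sqrt{DK}+S$ | $S$ |
| Power penalty, $1<\gamma<2$ | $\eta^{\gamma/2}$ | $\sqrt{DK}+S^{\gamma/2}K^{1-\gamma/2}$ | $S\Delta_{\min}^{1-2/\gamma}$ |
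| CVaR; exponential utility with affine tails | $\sqrt\eta$ | $\sqrt{DK}+\sqrt{SK}$ | $S/\Delta_{\min}$ |

The lower bound hides the value of one action in the transition laws of many forced states. The main difficulty is that the OCE is applied twice and $u$ is arbitrary, so the two nonlinearities might cancel. We use reference states to fix the outer optimizer at a point of our choice, which lets us isolate each nonlinearity.

For the upper bound, we turn the linearization used in the analysis of Xu, Gao and He into an estimator. Its sampling noise averages out across states, and only a second-order error passes from one step to the preceding one.

### 1.1 Related Work

Du, Wang and Huang (2023) study iterated CVaR and show that exponential dependence on the horizon can be necessary. Fei and Xu (2022) give gap-dependent bounds for entropic risk. Liang and Luo (2024) treat Lipschitz dynamic risk measures; at a fixed horizon their gap-dependent bound is $\tilde O(S^2A/\Delta_{\min})$. Mortensen and Talebi (2026) obtain bounds that are tight in $SA$ for discounted recursive OCEs with a generative model. In these bounds the risk measure affects the coefficients, but not the exponent of $S$.

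The closest precedent for our question is risk-neutral. Simchowitz and Jamieson (2019) show that the usual optimistic algorithms pay $S/\Delta_{\min}$ on an instance with one close decision. Xu, Ma and Du (2021) avoid this term by running Monte Carlo through states whose best action is known. Zhang, Zheng and Xue (2025) identify and repair problems in that analysis.

Several of our tools come from earlier work.

- **Algorithm.** We take the Monte Carlo idea from Xu, Ma and Du, clipping from Simchowitz and Jamieson, and stage-based updates from Zhang, Zhou and Ji (2020). Our recursion resembles the doubly robust estimator of Jiang and Li (2016). Lemma 2 is a Bernstein condition in the sense of Bartlett and Mendelson (2006).
- **Lower bound.** We use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The scale $S/\log S$ is familiar from Valiant and Valiant (2011), and our reweighting of priors follows Wu and Yang (2016). The weighted second differences and the dyadic telescoping are standard in approximation theory (Ditzian and Totik, 1987).
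- **The exceptional OCEs.** Lemma 3 is a variant of known characterizations of entropic risk; see Kupper and Schachermayer (2009).

**Paper Organization.** Section 2 sets up the problem, and Section 3 gives the algorithm. Section 4 states the bounds and works out examples. Section 5 outlines the arguments, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 The Optimized Certainty Equivalent and Its Curvature

Let $u:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. Write $\psi$ for its right derivative. The OCE of a bounded random variable, or of its law, is (Ben-Tal and Teboulle, 2007)

$$\rho(X)=\max_{\lambda\in\mathbb R}\{\lambda+E[u(X-\lambda)]\}.\tag{1}$$

The utility $u(t)=t$ gives the mean, and $u_\beta(t)=(e^{\beta t}-1)/\beta$ with $\beta<0$ gives the entropic risk.

Write $\mathsf d_tF(y)=F(y+t)+F(y-t)-2F(y)$. Let $f_z(p)=\rho((1-p)\delta_0+p\delta_z)$, which is convex in $p$, and put $q=p(1-p)$. For a range $R>0$ and $\eta>0$, define the *curvature modulus*

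$$\omega_R(\eta)=\eta+\sup_{\substack{|y|\le R\\0<t\le R}}\min\Big\{1,\frac{\eta}{t^2}\Big\}|\mathsf d_tu(y)|+\sup_{\substack{0<z\le R,\ 0<p<1\\0<t\le q/2}}\min\Big\{1,\frac{\eta q}{t^2}\Big\}\,\mathsf d_tf_z(p).\tag{2}$$

The first supremum is large when $u$ nearly has a corner. The second is large when the maximizer in (1) is sensitive to the law, which happens when $u$ has too little curvature.

By Lemma 1, $\omega_R$ is an increasing bijection of $(0,\infty)$. We set $\omega_R(0)=0$ and

$$\Psi_R(\Delta)=\Delta/\omega_R^{-1}(\Delta).$$

### 2.2 Episodic Risk-Sensitive MDPs with Recursive OCE

An MDP $\mathcal M$ has $S$ states, horizon $H$, a fixed initial state $s_1$, and known finite action sets $\mathcal A_h(s)$. A *triple* is $x=(h,s,a)$ with $a\in\mathcal A_h(s)$. It has a known reward $r(x)\in[0,1]$ and an unknown next-state law $P(\cdot\mid x)$. Let $D$ be the number of triples with $|\mathcal A_h(s)|\ge2$; we assume $D\ge2$. The model of Xu, Gao and He is the case $D=SAH$.

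For a deterministic Markov policy $\pi$, set $V^\pi_{H+1}=0$ and

$$Q^\pi(x)=r(x)+\rho_{s'\sim P(\cdot\mid x)}\big(V^\pi_{h+1}(s')\big),\qquad V^\pi_h(s)=Q^\pi(h,s,\pi_h(s)).$$

The optimal values $Q^*,V^*$ satisfy the same recursion with a maximum over actions. All values lie in $[0,H]$. An algorithm that plays $\pi^k$ in episode $k$ has regret

$$\mathrm{Regret}(\mathcal M,\mathbf{algo},K)=E\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

The gap of a triple is $\Delta(x)=V_h^*(s)-Q^*(x)$, and $\Delta_{\min}$ is the smallest positive gap. Throughout, $C$ and $c$ are positive constants that depend only on $u$, $H$ and, where present, $R$. They may change from line to line.

## 3 The OCE-MC Algorithm

The algorithm is built on the tangent approximation

$$T(\lambda,v,G)=\lambda+u(v-\lambda)+\psi(v-\lambda)(G-v).$$

Here $v$ is a stored estimate of the next state's value, and $G$ is a fresh, noisy estimate of it. Since $T$ is affine in $G$, the noise in $G$ creates no bias.

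Let $\omega=\omega_H$ and $\iota=4\log(2(SH+D)HK)$. Each triple stores four numbers, initially $\hat Q=\hat\lambda=\bar B=0$ and $\eta=1$. They define two bonuses,

$$w(x)=C_h\big(\sqrt{\eta(x)}+\bar B(x)\big),\qquad b(x)=\omega(\eta(x))+\bar B(x).\tag{3}$$

The constants $C_H,\dots,C_1$ are fixed in Lemma 5. The visits to each triple are divided into consecutive stages of lengths $2,4,8,\dots$

**Algorithm 1 (OCE-MC).** In each episode:

1. Play $\pi_h(s)\in\arg\max_a(\hat Q+3w)(h,s,a)$. Let $x_h=(h,s_h,a_h)$ be the visited triples.
2. Set $v_{H+1}=G_{H+1}=B_{H+1}=0$. For $h=H,\dots,1$, compute
$$\begin{aligned}v_h&=\hat Q(x_h),\qquad G_h=r(x_h)+T(\hat\lambda(x_h),v_{h+1},G_{h+1}),\\ g_h&=\Big[\max_{a\ne a_h}(\hat Q+w)(h,s_h,a)-(\hat Q-w)(x_h)\Big]_+,\\ B_h&=B_{h+1}+b(x_h)+g_h,\end{aligned}$$
with $g_h=0$ at a forced state.
3. For each $h$, append the record $(v_{h+1},G_{h+1},B_{h+1})$ to the current stage of $x_h$.
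4. If a triple $x$ has just completed a stage, with records $(v^i,G^i,B^i)_{i\le2n}$, update it as follows.
   - Let $\hat\lambda(x)\in[0,H]$ maximize $\lambda+\frac1n\sum_{i\le n}u(v^i-\lambda)$.
   - Let $\hat Q(x)$ be the projection onto $[0,H]$ of $r(x)+\frac1n\sum_{i>n}T(\hat\lambda(x),v^i,G^i)$.
   - Set $\bar B(x)=\frac1{2n}\sum_{i\le 2n}B^i$ and $\eta(x)=\min\{1,\iota/n\}$.

**Remark 1.** The square-root bonus $w$ serves to compare actions at one state. A forced state passes only the bonus $b$ to earlier steps, and so does a state whose best action has been identified. The dependence of $b$ on $u$ through (2) gives one answer to the question about nonlinear bonuses in Remark 1 of Xu, Gao and He (2023).

## 4 Main Results

We begin with the upper bound, which holds for every MDP.

**Theorem 1.**

(a) *OCE-MC satisfies*
$$\mathrm{Regret}(\mathcal M,\textbf{OCE-MC},K)\le C\iota^2\big[\sqrt{DK}+K\omega_H(S/K)\big].$$

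(b) *If the optimal action is unique at every step and state, it also satisfies*
$$\mathrm{Regret}(\mathcal M,\textbf{OCE-MC},K)\le C\iota^2\Big[\sum_{x:\Delta(x)>0}\frac1{\Delta(x)}+S\,\Psi_H(c\Delta_{\min})\Big].$$

(c) *If $\rho$ is the mean or an entropic risk, a simplified algorithm satisfies (a) and (b) with their second terms deleted and with $\iota=4\log(2DHK)$.*

For the lower bound we need the following condition.

**Assumption 1.** $H\ge5R+2$, and there are finitely supported laws $P^0,P^1$ on $[0,R]$ such that
$$\rho(P^0)=\rho(P^1)>\rho\big(\tfrac12P^0+\tfrac12P^1\big).$$

By Lemma 3, such laws exist for all large $R$ unless $\rho$ is the mean or an entropic risk.

A *single-decision MDP* has two actions at the initial state in step 1, and is forced everywhere else. Its gap is the absolute difference between the values of the two actions.

**Theorem 2.** *Under Assumption 1 there are constants $c>0$ and $S_0$ with the following property. For all $K\ge S\ge S_0$ and every algorithm, there is a single-decision MDP with $S$ states and gap*
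$$\Delta\ge c\Big[\frac1{\sqrt K}+\frac{S}{K\log S}+\frac{\omega_R(S/K)}{\log^5K}\Big]$$
*in which the algorithm takes the worse action at least $K/4$ times in expectation. Its regret is therefore at least $K\Delta/4$.*

**Corollary 1.** *Under Assumption 1, let $S_0\le S\le K$ and $2\le D\le K$. The minimax regret $\mathcal R^*$ over MDPs with $S$ states and at most $D$ triples at states that are not forced satisfies*
$$c\Big[\sqrt{DK}+\frac{K\omega_R(S/K)}{\log^5K}\Big]\le\mathcal R^*\le C\log^2K\,\big[\sqrt{DK}+K\omega_H(S/K)\big].$$

Taking $S=K$ in Theorem 2 gives regret $\Omega(K/\log K)$ from one binary decision. Thus a $\tilde O(\sqrt{DK})$ bound holds uniformly in $S$, at every horizon, if and only if the OCE is the mean or an entropic risk.

### 4.1 Examples and Comparisons to Related Work

To verify Assumption 1, it suffices to find two laws with the same OCE and no common maximizer in (1).

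#### 4.1.1 Mean-variance Model and Power Penalties

Fix $c_0>0$ and $1<\gamma\le2$. Let $u(t)=t-c_0|t|^\gamma$ up to the maximizer of this function, and let $u$ be constant afterwards. The case $\gamma=2$ is the mean-variance model. We claim that $\omega_R(\eta)\asymp\eta^{\gamma/2}$ on $(0,1]$ for every $R$.

The derivative of $u$ is $(\gamma-1)$-Hölder, so $|\mathsf d_tu(y)|\le Ct^\gamma$. Also $|\mathsf d_tu(0)|=2c_0t^\gamma$ for small $t$. Hence the first supremum in (2) has order $\eta^{\gamma/2}$.

For the second, the function $\lambda+pu(z-\lambda)+(1-p)u(-\lambda)$ is $c(1-p)$-strongly concave on $[0,z]$. Replacing $p$ by $p\pm t$ adds $\pm t$ times a $C$-Lipschitz function of $\lambda$. Therefore
$$\mathsf d_tf_z(p)\le2\max_{s\ge0}\{Cts-c(1-p)s^2\}\le Ct^2/q,$$
and the second supremum is $O(\eta)$. This proves the claim.

For small $z$, the uniform law $P^0$ on $\{0,z\}$ has the unique maximizer $z/2$, while $\rho(P^0)<z/2$. The point mass at $\rho(P^0)$ has the unique maximizer $\rho(P^0)$. So Assumption 1 holds with $R=1/5$, and for every $H\ge3$,
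$$\mathcal R^*=\tilde\Theta\big(\sqrt{DK}+S^{\gamma/2}K^{1-\gamma/2}\big).$$

For the mean-variance model, Theorem 1(b) gives $\tilde O(\sum_x1/\Delta(x)+S)$. The general bound of Liang and Luo (2024) is $\tilde O(S^2A/\Delta_{\min})$.

#### 4.1.2 (Iterated) CVaR

Let $u(t)=\min\{t,0\}/\alpha$ with $0<\alpha<1$. The corner at zero gives $\omega_R(\eta)\asymp\sqrt\eta$. The law with mass $\alpha/2$ at $0$ and the remaining mass at $z$ has OCE $z/2$ and unique maximizer $z$. Comparing it with $\delta_{z/2}$ verifies Assumption 1 for $R=1/5$.

Hence $\mathcal R^*=\tilde\Theta(\sqrt{(D+S)K})$ for $H\ge3$. At this end of the scale, a forced state costs as much as a state with a binary choice, up to logarithms.

#### 4.1.3 Entropic Risk

For $u_\beta$, Theorem 1(c) has no dependence on $S$. This property is fragile. Let $u$ equal $u_\beta$ on $[-1,1]$ and continue along the tangent lines outside that interval.

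Choose $p$ with $pe^\beta+(1-p)e^{-\beta}=1$. Every $\lambda\in[1,2]$ is then a maximizer for $(1-p)\delta_0+p\delta_3$. These maximizers give supporting lines of $f_3$ at $p$ with different slopes $u(3-\lambda)-u(-\lambda)$. So $f_3$ has a corner, $\rho$ is neither the mean nor entropic, and $\omega_R(\eta)\asymp\sqrt\eta$ for $R\ge3$.

This utility has a Lipschitz derivative, so the second supremum in (2) cannot be omitted. Moreover $u\ge u_\beta$, so it is *less* risk averse than $u_\beta$ in the sense of Remark 1 of Xu, Gao and He (2023). Yet for large $H$ a single decision costs $\tilde\Theta(\sqrt{SK})$ under $u$, and only $\tilde\Theta(\sqrt K)$ under $u_\beta$. The necessary amount of exploration is therefore not monotone in risk aversion.

### 4.2 Discussions on the Tightness of the Bounds

When $D=SAH$ and $K\ge S$, Theorem 1(a) gives $\tilde O(\sqrt{SAK})$. At fixed $u$ and $H$, this matches the lower bound of Xu, Gao and He.

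Theorem 2 also addresses the last term of Theorem 1(b). Put $d=\omega_R(S/K)$, so that $Kd=S\Psi_R(d)$. Up to logarithmic factors, the hard instance has gap at least $d$ and regret at least $S\Psi_R(d)$, while its sum of inverse gaps is at most $1/d$.

Three limitations remain. We do not track the dependence on $H$, and we claim no improvement in that parameter. The logarithmic factors do not match. Finally, the upper bound uses the modulus on range $H$, while the lower bound uses a range of at most $(H-2)/5$. These moduli have the same order in the examples above. For an arbitrary utility, the upper bound at horizon $H$ is matched by the lower bound at horizon $5H+2$, once $H$ is large.

## 5 Proof Sketch of Theorems 1 and 2

**Step 1: Second-order errors.** Apart from suboptimal actions, $G_h$ is biased for two reasons: $u$ is replaced by a tangent, and $\hat\lambda$ is not the true maximizer. After $n$ visits, the two suprema in (2) bound these errors by $C\omega(\iota/n)$. The quantity $B_h$ accumulates them along the trajectory.

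**Step 2: Bounding the regret.** Each stage is twice as long as the one before. So the errors inherited from step $h+1$ are counted at most twice at step $h$. Summing the local errors gives $\sqrt{DK}$ from choices and $K\omega(S/K)$ from the remaining states.

**Step 3: Hiding the value of an action.** One action leads to many forced states, whose transition laws are drawn from one of two priors. If the priors share $O(\log S)$ moments, the trajectories are nearly indistinguishable. The values of the action still differ by the error of a best polynomial approximation to $p\mapsto u(f_z(p)-\lambda)$.

**Step 4: Recovering the modulus.** If these approximation errors are small at every scale, then the second differences of $u(f_z(p)-\lambda)$ are small. We place $u$, and then $f_z$, at a point of twice differentiability to recover each supremum in (2). The remaining term $\eta$ comes from a second construction, which uses Assumption 1.

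## 6 Conclusion and Future Work

Under a recursive OCE, states that involve no decision still contribute to the regret, unless the OCE is the mean or an entropic risk. The modulus (2) determines the size of this contribution. It would be interesting to find the exact logarithmic factors, the joint dependence on $S$ and $H$, and an analogous modulus for other recursive preferences.

## Appendix A: Preliminary Lemmas

Let $\kappa\ge1$ be the left derivative of $u$ at $-2H$. All supergradients of $u$ on $[-2H,\infty)$ lie in $[0,\kappa]$. For $0\le t\le H$, put
$$m(t)=\sup_{|y|\le H}|\mathsf d_tu(y)|.$$
This function is $2\kappa$-Lipschitz, and $m(t)\le\omega_H(t^2)$.

**Lemma 1.**

(a) *For a law on a compact interval, some maximizer in (1) lies in that interval. For a finitely supported law, $\lambda$ is a maximizer if and only if there are $\Lambda(y)\in\partial u(y-\lambda)$ with $E\Lambda(X)=1$.*

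(b) *The OCE is convex in the law. On an interval of length $H$, we have $|\rho(X)-\rho(Y)|\le\kappa E|X-Y|$ and $|\rho(P)-\rho(P')|\le\kappa H\|P-P'\|_1$.*

(c) *The function $\omega_R$ is continuous and strictly increasing, and $\omega_R(\eta)/\eta$ is nonincreasing. Also $\omega_R(\eta)\le C\sqrt\eta$ for $\eta\le1$.*

(d) *If $|y|,|t|\le H$ and $\Lambda\in\partial u(y)$, then $0\le u(y)+\Lambda t-u(y+t)\le m(|t|)$.*

*Proof.* The objective in (1) is concave, with superdifferential $1-E\,\partial u(X-\lambda)$. This is nonnegative to the left of the support and nonpositive to its right, which gives (a). Part (b) follows by restricting $\lambda$ to the interval.

Each term in (2) is nondecreasing in $\eta$, and is nonincreasing after division by $\eta$. These two properties imply continuity, and the term $\eta$ gives strict monotonicity. The second differences in (2) are $O(t)$ by Lipschitz continuity, and $t\min\{1,\eta/t^2\}\le\sqrt\eta$. This proves (c).

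For (d), the numbers $u(y)\pm\Lambda t-u(y\pm t)$ are nonnegative and sum to $|\mathsf d_{|t|}u(y)|$. ∎

Applying (b) recursively gives, for every policy $\pi$,
$$V_h^*(s)-V_h^\pi(s)\le\kappa^H E^\pi\Big[\sum_{j\ge h}\Delta(x_j)\,\Big|\,s_h=s\Big].\tag{4}$$

The next lemma relates the noise in the objective (1) to the loss from a wrong choice of $\lambda$.

**Lemma 2.** *Let $X$ have finite support in $[0,H]$, with a maximizer $\lambda^*\in[0,H]$. For $\lambda\in[0,H]$, let*
$$\ell_\lambda(y)=\lambda^*+u(y-\lambda^*)-\lambda-u(y-\lambda).$$
*Then, with $\omega=\omega_H$ and for every $\eta>0$,*
$$\eta\,E\ell_\lambda(X)^2\le C\,\omega(\eta)\big(\omega(\eta)+E\ell_\lambda(X)\big).\tag{5}$$

*Proof.* Take $\Lambda$ for $\lambda^*$ as in Lemma 1(a). The laws on the support of $X$ that satisfy $E\Lambda=1$ form a polytope whose vertices have at most two atoms. The point $\lambda^*$ is a maximizer for all these laws. Since (5) is affine in the law, it suffices to consider a vertex.

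Write $e=E\ell_\lambda(X)\ge0$. Since $|\ell_\lambda|\le C$ and $\eta\le\omega(\eta)$, we have $\eta e^2\le C\omega(\eta)e$. It remains to bound the variance when $X$ has atoms $y$ and $y+z$, with masses $1-p$ and $p$. This variance is $qd^2$, where $d=|\ell_\lambda(y+z)-\ell_\lambda(y)|\le C$.

Let $0<t\le q/2$. At one of the parameters $p\pm t$, the mean of $\ell_\lambda$ equals $e-td$. Using $\lambda$ in (1) at that parameter, and $\lambda^*$ at the other, gives
$$\mathsf d_tf_z(p)\ge td-e.$$

Put $\eta'=\eta(1+e/\omega(\eta))$. By Lemma 1(c), $\omega(\eta')\le\omega(\eta)+e$. If $q\ge4\eta'$, take $t=\sqrt{\eta'q}$ to get $\sqrt{\eta'q}\,d\le\omega(\eta')+e$. If $q<4\eta'$, then $\sqrt{\eta'q}\,d\le C\eta'\le C\omega(\eta')$.

In both cases $\eta'qd^2\le C(\omega(\eta)+e)^2$. Substituting the value of $\eta'$ proves (5). ∎

**Lemma 3.** *If $\rho$ is neither the mean nor an entropic risk, there are finitely supported laws with $\rho(P^0)=\rho(P^1)>\rho(\frac12P^0+\frac12P^1)$.*

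*Proof.* Suppose that $\rho$ is not the mean and that no such laws exist. The utility is not the identity on either half-line, since otherwise $\rho$ would be the mean. So the maximizers for any finitely supported law form a nonempty compact interval.

If $\rho(P^0)=\rho(P^1)=0$, then by convexity and our supposition their equal mixture has OCE zero. A maximizer for the mixture is then a maximizer for both laws. Hence the intervals of maximizers of the laws with OCE zero intersect pairwise, and so they have a common point $\lambda_0$.

Replace $u$ by $\lambda_0+u(\cdot-\lambda_0)$. This does not change $\rho$. It also preserves the normalization of $u$, because $\lambda_0$ is a maximizer for $\delta_0$. We may therefore assume $\lambda_0=0$.

Let $y<0<y'$ be points where $u$ is differentiable. By continuity, $\rho((1-p)\delta_y+p\delta_{y'})=0$ for some $p\in(0,1)$. Since zero is a maximizer for this law,
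$$(1-p)u(y)+pu(y')=0,\qquad(1-p)(u'(y)-1)+p(u'(y')-1)=0.$$
As $u(y)<0$, it follows that $u(y')>0$ and $(u'(y)-1)/u(y)=(u'(y')-1)/u(y')$.

Thus $u'=1+\beta u$ almost everywhere, for a constant $\beta$. Since $u$ is locally Lipschitz and $u(0)=0$, it is linear or equal to $u_\beta$. Hence $\rho$ is an entropic risk. ∎

A common translation places the two laws on $[0,R]$ for every large $R$.

## Appendix B: Proof of Theorem 1

### B.1 Preparations for the Proof of Theorem 1

We first bound the loss of a maximizer that is computed from inexact values.

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent copies of the variable in Lemma 2, where $\iota\le n\le K$. With probability at least $1-(HK+1)e^{-\iota}$, the following holds for all $v^1,\dots,v^n\in[0,H]$. If $\hat\lambda\in[0,H]$ is a maximizer for the empirical law of the $v^i$, then*
$$\rho(X)-\hat\lambda-E\,u(X-\hat\lambda)\le C\omega(\iota/n)+\frac2n\sum_i m(|v^i-X_i|).$$

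*Proof.* Put $\eta=\iota/n$, and let a bar denote the average over $i$. Apply Bernstein's inequality and (5) at each point of the grid of mesh $1/K$ in $[0,H]$. With the stated probability, at all grid points,
$$E\ell_\lambda-\overline{\ell_\lambda(X_i)}\le\sqrt{2\eta E\ell_\lambda^2}+C\eta\le\tfrac12E\ell_\lambda+C\omega(\eta).$$
Since $\ell_\lambda$ is Lipschitz in $\lambda$ and $1/K\le\eta$, we get $E\ell_\lambda\le2\overline{\ell_\lambda(X_i)}+C\omega(\eta)$ for every $\lambda\in[0,H]$.

Choose $\Lambda_i\in\partial u(v^i-\hat\lambda)$ with average one. Concavity, followed by Lemma 1(d), gives
$$\begin{aligned}\lambda^*+\overline{u(X_i-\lambda^*)}&\le\hat\lambda+\overline{u(v^i-\hat\lambda)+\Lambda_i(X_i-v^i)}\\&\le\hat\lambda+\overline{u(X_i-\hat\lambda)}+\overline{m(|v^i-X_i|)}.\end{aligned}$$
So $\overline{\ell_{\hat\lambda}(X_i)}\le\overline{m(|v^i-X_i|)}$, and the lemma follows. ∎

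The action rule of the algorithm always implies
$$g_h\le4w(x_h).\tag{6}$$
By backward induction, $|G_h|$ and $B_h$ are therefore bounded by deterministic constants that depend only on $u$, $H$ and $C_h,\dots,C_H$.

We now define an event $\mathcal G$. It requires the following for every triple $x=(h,s,a)$ and every completed stage of $x$ of length $2n$ with $n\ge\iota$.

- The conclusion of Lemma 4 holds for $X_i=V^*_{h+1}(s'_i)$, where $s'_1,\dots,s'_n$ are the next states in the first half of the stage.
- In the second half, the averages of $T(\hat\lambda,v^i,G^i)$ and of $B^i$ are within $C\sqrt{\iota/n}$ of the averages of their conditional means. Here $\hat\lambda$ is computed from the first half, and we condition on the history up to the corresponding visit to $x$.

The next states at successive visits to $x$ are independent with law $P(\cdot\mid x)$, so Lemma 4 applies. Each record is complete before the next visit to $x$, and $\hat\lambda$ is determined before the second half begins. Azuma's inequality therefore gives the second requirement, with failure probability at most $4e^{-\iota}$. Visits that never occur are given zero martingale increments.

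There are at most $SH+D$ triples, each with at most $K$ stages. A union bound gives $P(\mathcal G)\ge1-1/K$.

In the next lemma, expectations refer to the remainder of one episode, with the stored numbers and the policy held fixed.

**Lemma 5.** *The constants $C_H,\dots,C_1$ can be chosen, depending only on $u$ and $H$, so that on $\mathcal G$ the following hold in every episode, for every step, triple and possible trajectory:*
$$|\hat Q(x)-Q^*(x)|\le w(x),\tag{7}$$
$$\Delta(x_h)\le g_h,\tag{8}$$
$$m(|v_h-V_h^*(s_h)|)\le CB_h,\tag{9}$$
$$\big|E[G_h\mid s_h]-V_h^*(s_h)\big|\le C\,E[B_h\mid s_h].\tag{10}$$

*Proof.* We use backward induction on $h$, for all episodes at once. At step $H+1$, (9) and (10) are trivial. Assume them at step $h+1$, and fix a triple $x$ of step $h$. Write $X=V^*_{h+1}(s_{h+1})$.

Condition on $s_{h+1}$, which determines $v_{h+1}$. By (10), replacing $G_{h+1}$ by $X$ changes the conditional mean of $T(\lambda,v_{h+1},G_{h+1})$ by at most $CE[B_{h+1}\mid s_{h+1}]$. By Lemma 1(d) and (9), $T(\lambda,v_{h+1},X)$ is within $CB_{h+1}$ of $\lambda+u(X-\lambda)$. So for every fixed $\lambda\in[0,H]$,
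$$\big|E[T(\lambda,v_{h+1},G_{h+1})-\lambda-u(X-\lambda)\mid x]\big|\le C\,E[B_{h+1}\mid x].\tag{11}$$

Next, apply Lemma 4 and (9) to the last completed stage of $x$. This gives
$$0\le\rho(X)-\hat\lambda(x)-E\,u(X-\hat\lambda(x))\le C\,b(x).\tag{12}$$
If $\eta(x)=1$, then (12) holds trivially, because $b(x)\ge1$.

Combining (11), (12) and the second requirement of $\mathcal G$, and using $\omega(\eta)\le C\sqrt\eta$, we obtain
$$|\hat Q(x)-Q^*(x)|\le C\big(\sqrt{\eta(x)}+\bar B(x)\big).$$
This is again trivial if $\eta(x)=1$. The constant depends only on $u$, $H$ and $C_{h+1},\dots,C_H$. We take $C_h\ge1$ at least this large, which proves (7).

If $a_h$ is suboptimal, an optimal action appears in the maximum that defines $g_h$. Hence (7) implies (8). It follows that
$$|v_h-V_h^*(s_h)|\le C_h\sqrt{\eta(x_h)}+C_h\bar B(x_h)+g_h.$$
The function $m$ is Lipschitz, and $m(t)\le\omega(t^2)\le C_h^2\omega(\eta)$ for $t\le C_h\sqrt\eta$. This proves (9).

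Finally, (11) with $\lambda=\hat\lambda(x_h)$, together with (12) and (8), gives (10). ∎

Define the *margin* of a triple by
$$\check\Delta(h,s,a)=\big|Q^*(h,s,a)-\max_{a'\ne a}Q^*(h,s,a')\big|,$$
with $\check\Delta=\infty$ at forced states. Let $\mathcal U$ be the set of triples whose action is the unique optimal one, including all forced triples. Then $|\mathcal U|\le SH$.

**Lemma 6.** *On $\mathcal G$, every visited triple satisfies $b(x_h)+g_h\le C(\phi_h+\bar B(x_h))$, where*
$$\phi_h=\omega(\eta)\mathbf 1\{x_h\in\mathcal U\}+\sqrt\eta\,\mathbf 1\{\sqrt\eta\ge c\check\Delta(x_h)\},\qquad\eta=\eta(x_h).$$

*Proof.* We omit the argument $x_h$. The claim is immediate at a forced state.

Suppose first that $w<\check\Delta/8$. A suboptimal action would have $\check\Delta=\Delta\le4w$, by (6) and (8). So the action is optimal with positive margin, and $x_h\in\mathcal U$. For another action at the same state, marked by primes, the action rule and (7) give
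$$\hat Q'+w'=\tfrac12(\hat Q'+3w')+\tfrac12(\hat Q'-w')\le\tfrac12(V^*+4w)+\tfrac12(V^*-\check\Delta).$$
Also $\hat Q-w\ge V^*-2w$. Hence $g_h\le[4w-\check\Delta/2]_+=0$, and the claim follows.

Now suppose that $w\ge\check\Delta/8$. By (6), $b+g_h\le C(\sqrt\eta+\bar B)$. Either $\sqrt\eta\le\bar B$, or $\sqrt\eta\ge w/(2C_h)\ge c\check\Delta$. The claim holds in both cases. ∎

### B.2 Proof of Theorem 1

Work on $\mathcal G$, and mark episodes by a superscript $k$. Let $\bar B_h^k$ be the value of $\bar B(x_h^k)$ during episode $k$.

The average from a stage of length $2n$ is used at no more than $4n$ later visits. By Jensen's inequality, for every $t\ge0$,
$$\sum_k[\bar B_h^k-t]_+\le2\sum_k[B_{h+1}^k-t]_+.$$
Lemma 6 gives $B_h^k\le B_{h+1}^k+C\phi_h^k+C\bar B_h^k$. With this constant $C$, put $\sigma_{H+1}=0$ and $\sigma_h=(1+C)\sigma_{h+1}+C$. Then, for every $\tau\ge0$,
$$\sum_k[B_h^k-\sigma_h\tau]_+\le(1+2C)\sum_k[B_{h+1}^k-\sigma_{h+1}\tau]_++C\sum_k[\phi_h^k-\tau]_+.$$

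By (8), $\Gamma^k:=\sum_h\Delta(x_h^k)\le B_1^k$. Moreover, $\Gamma^k$ is either zero or at least $\Delta_{\min}$. So for $\tau=0$, and also for $\tau=\Delta_{\min}/(2\sigma_1)$,
$$\sum_k\Gamma^k\le2\sum_k[B_1^k-\sigma_1\tau]_+\le C\sum_{k,h}[\phi_h^k-\tau]_+.\tag{13}$$
By (4), the regret is at most $\kappa^HE\sum_k\Gamma^k$. The complement of $\mathcal G$ contributes at most $C$.

At the $i$-th visit to a triple, we have $\eta\le8\iota/i$. If $x$ is visited $N_x$ times, the second term of $\phi$ therefore sums over these visits to at most
$$C\min\{\sqrt{\iota N_x},\ \iota/\check\Delta(x)\}.\tag{14}$$
This is zero for a forced triple. Also, the sum of $\eta$ over all visits to $\mathcal U$ is at most $CS\iota^2$.

*Part (a).* Take $\tau=0$. By the Cauchy–Schwarz inequality, (14) sums to at most $C\sqrt{\iota DK}$. Lemma 1(c) gives $\omega(\eta)\le\omega(S/K)(1+\eta K/S)$. So the first term of $\phi$ sums to at most $C\iota^2K\omega(S/K)$.

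*Part (b).* Take $\tau=\Delta_{\min}/(2\sigma_1)$. At a state with a choice, the margin of the optimal action equals the gap of the second-best action. So (14) sums to at most $C\iota\sum_{x:\Delta(x)>0}1/\Delta(x)$. Lemma 1(c) gives $[\omega(\eta)-\tau]_+\le\Psi_H(\tau)\eta$. The remaining part of (13) is thus at most $C\iota^2S\Psi_H(\tau)$.

*Part (c).* We may take $u(t)=t$ or $u=u_\beta$. Then $u$ is bi-Lipschitz on $[0,H]$, and
$$u(Q^\pi(x))=E^\pi\Big[u\Big(\sum_{j\ge h}r(x_j)\Big)\,\Big|\,x_h=x\Big].$$
Keep statistics only for the $D$ triples at states with a choice, and set $b\equiv0$. Let $\hat Q(x)$ be $u^{-1}$ of the average of $u(\sum_{j\ge h}r(x_j))$ over the second half of the stage.

By (4), and by (8) at later steps, the conditional mean of each summand is within $CE[B_{h+1}\mid x]$ of $u(Q^*(x))$. Azuma's inequality and backward induction give (7) and (8) as before, with a union bound over $D$ triples. Lemma 6 now holds without the first term of $\phi$, and (13) and (14) complete the proof. ∎

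## Appendix C: Proof of Theorem 2

Fix $K\ge S\ge S_0$, with $S_0\ge12$ sufficiently large. Put $\eta=S/K$ and $L=\lceil2\log_2(8S)\rceil$.

Let $\varepsilon^*$ be the supremum of the numbers $\varepsilon$ with the following property: for every algorithm, some single-decision MDP with $S$ states has gap at least $\varepsilon$, and the algorithm takes the worse action in it at least $K/4$ times in expectation. It suffices to bound $\varepsilon^*$ below by a constant multiple of each of the three terms in the theorem.

We use three classical facts.

- **Duality** (see Wu and Yang, 2016). Let $F$ be continuous on a compact interval, and let $e$ be its uniform distance from the polynomials of degree at most $L$. There are probability measures $\nu_0,\nu_1$ on the interval with equal moments up to order $L$ and $\int F\,d(\nu_1-\nu_0)=2e$.
- **Markov's polynomial inequality.** On an interval of half-length $\tau$, a polynomial $\Pi$ of degree at most $L$ satisfies $\|\Pi'\|_\infty\le L^2\|\Pi\|_\infty/\tau$.
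- **Alexandrov's theorem.** A convex function has a second-order Taylor expansion at almost every point.

A *terminal state of worth* $y\in[-2R,3R]$ is an absorbing state that pays $(y+2R)/(H-2)\in[0,1]$ at each of the steps $3,\dots,H$. Steps 1 and 2 pay nothing. Since $\rho$ commutes with adding constants, we omit the common shift $2R$ from all values. State labels may be reused at different steps.

**Step 1: Bandit instances.**

The function $f=f_R$ is continuous and convex, with $f(0)=0$ and $f(1)=R$. Choose $p_0\in(0,1)$ such that $f(p_0)>0$ and $f$ has a second-order expansion at $p_0$. Then $a_0:=f'(p_0)>0$. A *coin with parameter $p$* is an action that leads to worth $R$ with probability $p$, and to worth $0$ otherwise.

Let one action have the sure value $f(p_0)+a_0t$. Let the other be a coin with parameter $p_0$ or $p_0+2t$. The gap is at least $a_0t$ in both cases, and the better action differs. For $t=c/\sqrt K$, Pinsker's inequality shows that the two laws of $K$ tosses are within total variation distance $1/2$. Hence
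$$\varepsilon^*\ge c/\sqrt K.\tag{15}$$

For Corollary 1 we also need the usual $D$-armed bound. Start with $D$ coins of parameter $p_0$ at the initial state. One of them is played at most $K/D$ times in expectation. Raise its parameter by $t=c\sqrt{D/K}$. By the chain rule for relative entropy and Pinsker's inequality, it is now played at most $K/D+CKt\sqrt{K/D}\le3K/4$ times in expectation. The regret is therefore at least $a_0tK/4\ge c\sqrt{DK}$.

**Step 2: Constructing the hard MDP instances.**

Let $W$ be a positive measure with finite support $Z\subset[0,R]$, where $|Z|\le S-3$. Let $J\neq0$ be a signed measure with $|J|\le W$. For $\theta\in[-1,1]$ put $W_\theta=W+\theta J$, and assume that its total mass $|W_\theta|$ is positive. Define
$$\chi=\sum_{z\in Z}\frac{J(z)^2}{W(z)},\qquad\rho_\theta=\rho(W_\theta/|W_\theta|),\qquad\Phi_\lambda(\theta)=|W_\theta|\,u(\rho_\theta-\lambda).$$

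**Lemma 7.** *There are constants $C_*$ and $c$, independent of $W$ and $J$, with the following property. Let $\lambda\in[-R,2R]$. Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ with equal moments up to order $L$ and with $\int|W_\theta|\,d\nu_0\le2$. If*
$$\delta:=\int\Phi_\lambda\,d(\nu_1-\nu_0)\ge C_*\|J\|_1/\sqrt S,$$
*then $\varepsilon^*\ge c\,\delta\min\{1,\eta L/\chi\}$.*

*Proof.* By Assumption 1, $\rho$ is not the mean on $[0,R]$. So $u$ is not the identity on $[-R,0]$ or on $[0,R]$, and hence $\psi(-R)>1>\psi(R)$. Put $n=S-3$ and
$$\mu=\min\Big\{\frac{\psi(-R)-1}{2\kappa},\ \frac{1-\psi(R)}{2\kappa},\ \frac{nL}{12K\chi}\Big\}\le\frac12.$$
By the first two entries of this minimum, there are $\alpha_\pm\ge0$ with $\alpha_-+\alpha_+=1$ and
$$\sum_\pm\alpha_\pm(\psi(\pm R)-1)+\mu\int|W_\theta|\big(\psi(\rho_\theta-\lambda)-1\big)\,d\nu_0=0.\tag{16}$$

*The instances.* Under hypothesis $j\in\{0,1\}$, draw $\theta_1,\dots,\theta_n$ independently from $\nu_j$. Action 2 leads to one of two reference states or to one of $n$ middle states. The reference states are terminal, with worths $\lambda\pm R$. The transition probabilities are proportional to $\alpha_\pm$ for the reference states and to $\mu|W_{\theta_i}|/n$ for middle state $i$.

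From middle state $i$, the process moves to a terminal state of worth $z\in Z$ with probability $W_{\theta_i}(z)/|W_{\theta_i}|$.

The value of action 2 is $\mathcal V(\hat\nu)$, where $\hat\nu$ is the empirical measure of the $\theta_i$ and
$$\mathcal V(\nu)=\max_{l\in[-2R,3R]}\Big\{l+\frac{\sum_\pm\alpha_\pm u(\lambda\pm R-l)+\mu\int\Phi_l\,d\nu}{1+\mu\int|W_\theta|\,d\nu}\Big\}.\tag{17}$$
By (16) and concavity, $l=\lambda$ is a maximizer for $\nu_0$. The denominators for $\nu_0$ and $\nu_1$ are equal, and they are at most 2. Using $l=\lambda$ for $\nu_1$ as well gives
$$\mathcal V(\nu_1)-\mathcal V(\nu_0)\ge\mu\delta/2.$$
Let action 1 lead to a terminal state whose worth is the midpoint of these two values. All the instances then have the same reward function.

*Concentration of the value.* For nonzero positive measures $U$ and $U'$,
$$|U'|\,\big\|U/|U|-U'/|U'|\big\|_1\le2\|U-U'\|_1.$$
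Together with Lemma 1(b), this shows that $\Phi_l(\theta)$ is $C\|J\|_1$-Lipschitz in $\theta$, uniformly in $l$. The same is true of $|W_\theta|$. The fraction in (17) is bounded by $C$, and its denominator is at least 1. Therefore
$$|\mathcal V(\hat\nu)-\mathcal V(\nu_j)|\le C\mu\|J\|_1\int_{-1}^1\big|\hat\nu([-1,t])-\nu_j([-1,t])\big|\,dt.$$
The integral has expectation at most $1/\sqrt n$. If $C_*$ is large, the left side is thus at most $\mu\delta/8$ with probability at least $7/8$. On this event the gap is at least $\mu\delta/8$. The worse action is then action 2 if $j=0$, and action 1 if $j=1$.

*Indistinguishability.* The interaction can be simulated from $K$ independent trajectories of action 2. These take values in $\{-,+\}\cup(\{1,\dots,n\}\times Z)$, with probabilities proportional to the weights $\alpha_\pm$ and $\mu W_{\theta_i}(z)/n$.

Consider independent Poisson counts whose means are $2K$ times these weights. Their total is less than $K$ with probability at most $e^{-K/4}\le1/16$. Otherwise, listing the counted outcomes in random order and keeping the first $K$ produces the required trajectories.

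The reference counts have the same law under both hypotheses, and the counts of different middle states are independent. For one middle state, let $\mathcal L_\theta$ be the likelihood ratio of its counts with respect to $\theta=0$. Put $N=2K\mu/n$, so that $N\chi\le L/6$. The Poisson generating function gives
$$E_{\theta=0}[\mathcal L_\theta\mathcal L_{\theta'}]=\exp(N\chi\theta\theta').$$
By the Cauchy–Schwarz inequality, the total variation distance $\mathrm{TV}$ between the two mixtures for this state satisfies
$$4\,\mathrm{TV}^2\le\sum_{k>L}\frac{(N\chi)^k}{k!}\Big(\int\theta^k\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{k>L}\Big(\frac{eN\chi}{k}\Big)^k\le4\cdot2^{-L}.$$
Over all middle states the distance is at most $n2^{-L/2}\le1/8$. So the two laws of the $K$ trajectories are within distance $1/8+2/16=1/4$.

It follows that the expected fraction of plays of action 2 under $j=0$, plus that of action 1 under $j=1$, is at least $3/4$. Removing the two exceptional events of probability $1/8$ leaves at least $1/2$. Hence some instance with gap at least $\mu\delta/8$ has at least $K/4$ expected plays of the worse action. Since $\mu\ge c\min\{1,\eta L/\chi\}$, the lemma follows. ∎

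**Step 3: The term $S/(K\log S)$.**

Take $P^0,P^1$ from Assumption 1, and let $\lambda$ be their common OCE. For $\xi\ge0$, define
$$\varphi(\xi)=(1+\xi)\,u\Big(\rho\Big(\frac{P^0+\xi P^1}{1+\xi}\Big)-\lambda\Big).$$
Then $\varphi(0)=0$ and $a:=-\varphi(1)>0$. The mixture is within $\ell^1$ distance $2/(1+\xi)$ of $P^1$, so Lemma 1(b) gives $|\varphi|\le C$. Fix a constant $\xi_1>1$ with $|\varphi(\xi_1)|/\xi_1\le a/4$.

Let $M=C'L^2\ge\xi_1$. Suppose that a polynomial $\Pi$ of degree at most $L$ is within $a/4$ of $\varphi(\xi)/\xi$ on $[1,M]$. Then $|\Pi(1)-\Pi(\xi_1)|\ge a/4$. On the other hand, Markov's polynomial inequality gives $|\Pi'|\le CL^2/(M-1)$. For a large constant $C'$ this is a contradiction.

By duality, there are probability measures $\nu_0',\nu_1'$ on $[1,M]$ with equal moments up to order $L$ and
$$\int\frac{\varphi(\xi)}\xi\,d(\nu_1'-\nu_0')\ge a/2.$$
Replace each $\nu_j'$ by $\xi^{-1}\nu_j'(d\xi)$, and put the missing mass at zero. The new measures have mean one and equal moments up to order $L$. Their integrals of $\varphi$ differ by at least $a/2$.

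Write $\xi=M(1+\theta)/2$, and apply Lemma 7 with $W=P^0+\frac M2P^1$ and $J=\frac M2P^1$. The mean of $|W_\theta|$ is 2, and $\chi\le\|J\|_1=M/2$. The condition on $\delta$ holds for $S\ge S_0$, because $M=O(\log^2S)$. We conclude that
$$\varepsilon^*\ge c\,\eta/L.\tag{18}$$

**Step 4: Bounding second differences of the composition.**

Fix $z\in(0,R]$, $\lambda\in[-R,2R]$ and $p\in(0,1)$. Put $q=p(1-p)$ and $F=u(f_z(\cdot)-\lambda)$, which is a $C$-Lipschitz function. We show that for $0<t\le q/2$,
$$\min\{1,\eta q/t^2\}\,|\mathsf d_tF(p)|\le C\varepsilon^*\log^5K.\tag{19}$$

For $0<\tau\le q/2$, let $e(\tau)$ be the uniform distance of $F$ from the polynomials of degree at most $L$ on $[p-\tau,p+\tau]$. We first claim that
$$\min\{1,\eta q/\tau^2\}\,e(\tau)\le C\varepsilon^*.\tag{20}$$
Take $W=(1-p)\delta_0+p\delta_z$ and $J=\tau(\delta_z-\delta_0)$. Then $\chi=\tau^2/q$, $\|J\|_1=2\tau$ and $\Phi_\lambda(\theta)=F(p+\theta\tau)$.

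If $e(\tau)\ge C_*\tau/\sqrt S$, then duality and Lemma 7 give (20). Otherwise, the left side of (20) is at most $C_*\sqrt{\eta/S}=C_*/\sqrt K$, and (15) applies.

We now prove (19). If $t<\eta$, it follows from $|\mathsf d_tF|\le C\eta$ and (18). So let $t\ge\eta$. Put $\tau_j=2^jt$ for $0\le j\le j^*$, where $q/4<\tau_{j^*}\le q/2$. Then $j^*\le\log_2K$.

Let $\Pi_j$ attain $e(\tau_j)$. On $[p-\tau_j,p+\tau_j]$ we have $|\Pi_j-\Pi_{j+1}|\le2e(\tau_{j+1})$. On the largest interval we have $|\Pi_{j^*}-F(p)|\le C\tau_{j^*}$. Write
$$\Pi_0=\Pi_{j^*}+\sum_{j<j^*}(\Pi_j-\Pi_{j+1}),$$
and apply Markov's polynomial inequality twice to $\Pi_{j^*}-F(p)$ and to each difference. This gives
$$|\mathsf d_tF(p)|\le4e(t)+t^2\max_{[p-t,p+t]}|\Pi_0''|\le CL^4t^2\Big[\sum_{j\le j^*}\frac{e(\tau_j)}{\tau_j^2}+\frac1q\Big].$$

Multiply by $\min\{1,\eta q/t^2\}$, and note that $\min\{t^2,\eta q\}/\tau_j^2\le\min\{1,\eta q/\tau_j^2\}$. By (20), the result is at most $CL^4(\varepsilon^*\log K+\eta)$. Now (18) and $L\le C\log K$ give (19).

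**Step 5: Separating the two sources of curvature.**

Choose $y_0\in(-R,0)$ at which $u$ has a second-order expansion. Then $u'(y_0)\ge1$ and
$$|u(y_0+s)-u(y_0)-u'(y_0)s|\le Cs^2\qquad\text{for }|s|\le R.$$
Given $z$ and $p$, take $\lambda=f_z(p)-y_0$. Since $f_z$ is $C$-Lipschitz,
$$\mathsf d_tF(p)=u'(y_0)\,\mathsf d_tf_z(p)+O(t^2),$$
uniformly in $z$, $p$ and $t$. By (19), the second supremum in (2) is at most $C(\varepsilon^*\log^5K+\eta)$.

For the first supremum, take $z=R$ and the point $p_0$ from Step 1, with $q_0=p_0(1-p_0)$. Let $|y|\le R$ and $0<s\le R$. If $s>a_0q_0/2$, then $\min\{1,\eta/s^2\}|\mathsf d_su(y)|\le C\eta$.

Otherwise, put $t=s/a_0$ and $\lambda=f(p_0)-y$. The expansion $f(p_0\pm t)=f(p_0)\pm s+O(t^2)$ and the Lipschitz continuity of $u$ give
$$\mathsf d_tF(p_0)=\mathsf d_su(y)+O(s^2).$$
Also $\min\{1,\eta/s^2\}\le C\min\{1,\eta q_0/t^2\}$. By (19), the first supremum is at most $C(\varepsilon^*\log^5K+\eta)$ as well.

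Using (18) once more, we obtain $\omega_R(\eta)\le C\varepsilon^*\log^5K$. Together with (15) and (18), this proves Theorem 2. ∎

Corollary 1 follows from Theorem 1(a), Theorem 2 and the $D$-armed bound in Step 1.
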